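# Sparse Coding at the Information-Theoretic Limit by Alternating Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

*Sparse coding* asks for a dictionary in which given signals have sparse representations. Alternating between the codes and the dictionary is known to converge from a warm start, but it has been open whether such methods can use their data optimally. We show that they can when the dimension $n$, the number of atoms $m$, the number of samples $p$ and the sparsity $k$ are all proportional, and the warm start is a noisy copy of the dictionary.

Alternating least squares with two scalar corrections stably recovers a random overcomplete dictionary from $(1+\epsilon)\,mn/(n-k)$ samples. This constant is best possible. For random tight frames and small linear sparsity, a refined version attains the Bayes-optimal error at every noise level. For all parameters, we also characterize the best error of any alternating algorithm with a bounded number of steps. These results come from a general framework that gives an exact state evolution for matrix factorization at extensive rank.

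## 1 Introduction

In *sparse coding*, introduced by Olshausen and Field [1], we observe $p$ vectors in $\mathbb R^n$. Each is a noisy combination of about $k$ out of $m>n$ unknown atoms, and the goal is to find the atoms. The usual heuristics alternate between decoding the samples and refitting the dictionary [1, 2].

Arora, Ge, Ma and Moitra [3] proved that such a heuristic converges from a warm start, for $k$ up to roughly $\sqrt n$ and with $\widetilde O(mk)$ fresh samples per round. They asked how to go beyond $\sqrt n$, and whether these methods are information-theoretically optimal.

**Optimal rates vs optimal algorithms.** The second question is sharpest when $n,m,p,k$ are proportional, so that there are only a constant number of observations per unknown. The same samples must then be reused in every round, and under noise the supports cannot be decoded exactly. Bounding the errors is no longer enough. We determine their distribution, and this lets us design algorithms that lose nothing.

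### 1.1 Recent Work

Local guarantees for alternating methods were improved in [4, 5], reaching sparsity within logarithmic factors of $n$. Sum-of-squares and spectral methods [6, 7] need no warm start and allow linear or nearly linear sparsity, but use polynomially more samples. These analyses do not identify the optimal constant in the sample size or in the error.

Closest to us is the work of Kabashima, Krzakala, Mézard, Sakata and Zdeborová [8], who studied the proportional regime with a noisy copy of the dictionary. Using non-rigorous methods, they predicted the threshold $mn/(n-k)$ and a state evolution for message passing; see also the algorithms in [9]. Maillard, Krzakala, Mézard and Zdeborová [10] argued that this state evolution neglects correlations that do not vanish, and left the construction of a correct algorithm open. Without a warm start, factorization in this regime is believed to be computationally hard [11].

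We borrow several ideas from problems with one unknown vector:

- orthogonalized messages [12], and their use in optimality proofs [13];
- the area argument [14];
- expansions in graph-indexed polynomials [15].

It is known for several ensembles that one entrywise nonlinearity adds an independent Gaussian matrix, as far as spectra are concerned [16]. Our framework makes this principle iterable. Langevin dynamics was used for convex matrix models in [17].

### 1.2 Model, Notation and Results

**Our Model.** Let $m\to\infty$ with $n/m\to\nu\in(0,1)$ and $p/m\to\alpha\in(0,\infty)$. We are given samples and a warm start,
$$Y=AX/\sqrt m+\sigma W,\qquad A^0=A+\delta W_0 .$$
The matrices $A,X,W,W_0$ are independent, and:

1. $W$ and $W_0$ are standard Gaussian.
2. $X\in\mathbb R^{m\times p}$ has i.i.d. entries from a symmetric subgaussian law $P$ of variance one. We put $\theta=P(x\ne0)$ and $k=\theta m$.
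3. $A\in\mathbb R^{n\times m}$ is either standard Gaussian or a *random tight frame*, meaning uniform on $\{AA^T=mI\}$.

The law $P$ and the levels $\sigma,\delta$ are known.

We write $\langle M,M'\rangle$ for the limit as $m\to\infty$ of the average of $\mathbf E\,M_{ij}M'_{ij}$, and $\|M\|^2=\langle M,M\rangle$. The *error* of $\widehat A$ is $\|\widehat A-A\|^2$. The Frobenius and spectral norms are $|\cdot|_F$ and $|\cdot|_{op}$. For $x\sim P$ and $g\sim N(0,1)$, let $v_P(\gamma)$ be the least mean squared error in estimating $x$ from $\sqrt\gamma x+g$, and let $i_P(\gamma)$ be the mutual information.

Rows and columns are indexed by three disjoint sets, of sizes $n,m,p$. A matrix is *rectangular* if its two index sets differ. We identify a shape with its transpose.

**Definition 1.** A *matrix program* is a finite sequence, independent of $m$, of the following operations:

- forming linear combinations, transposes, $\sqrt mI$, or fresh rectangular standard Gaussian matrices;
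- replacing each singular value $s$ by $\sqrt m\,\varphi(s/\sqrt m)$, where $\varphi$ is Lipschitz and $\varphi(0)=0$;
- forming $MM'/\sqrt m$, after clipping the singular values of both factors at a constant times $\sqrt m$.

An *alternating algorithm* takes $Y,A^0$ as input. In addition to these operations, it may apply an odd Lipschitz function $\mathbb R^j\to\mathbb R$ entrywise to $j$ rectangular matrices of one shape.

This class includes gradient and least-squares updates combined with iterative soft thresholding. Each operation is Lipschitz for $\|\cdot\|$ and takes $O(m^3)$ arithmetic operations. Products, pseudoinverses and polar factors of well-conditioned matrices are matrix programs, up to negligible events. In particular, $A$, $A^0$ and $Y$ are matrix programs in $X$ and three Gaussian matrices.

**Main Theorems.** In Section 3 we find the optimal sample complexity.

**Theorem 2.** *Let $A$ be Gaussian and $\theta<\nu$.*

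*(a) Suppose $\sup_\gamma\gamma v_P(\gamma)<\nu$ and $\alpha>\nu/(\nu-\theta)$. There are constants $\delta_0,C>0$ and $q<1$ such that, for $\delta,\sigma\le\delta_0$, the error of Algorithm 2 after $T$ rounds is at most $C(q^T+\sigma^2)$.*

*(b) Suppose the nonzero entries of $X$ are Gaussian, $\delta>0$, and $\zeta:=\alpha(\nu-\theta)/\nu<1$. There is $c>0$ such that, for $0<\sigma\le1$, every estimator has error at least $c\sigma^{2\zeta}$.*

So for Gaussian nonzero entries, error $O(\sigma^2)$ becomes possible at $p=mn/(n-k)$, and it is then achieved efficiently. The hypothesis on $v_P$ is the usual condition for message passing to decode when the dictionary is *known* [18]. It holds whenever $n\ge Ck\log(em/k)$, by Lemma 8.

In Section 5 we attain the optimal error itself.

**Theorem 3.** *There are absolute constants $\delta_0,c>0$ with the following property. Let $A$ be a random tight frame, and suppose*
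$$\alpha\ge2,\qquad 0<\delta\le\delta_0,\qquad \theta\log^2(e/\theta)\le c\nu^2/\alpha^2 .$$
*For every $\sigma>0$, the errors of $\mathbf E[A\mid Y,A^0]$ and $\mathbf E[X\mid Y,A^0]$ converge as $m\to\infty$. For every $\epsilon>0$, Algorithm 1 attains both limits to within $\epsilon$.*

For general parameters we need the *Gaussian model at level $r$*. There $X$ is standard Gaussian, and we also observe $Z=\sqrt rX+N$ with independent standard Gaussian $N$. Let $v_G(r)$ and $e_G(r)$ be the infima of the errors of matrix programs estimating $X$ and $A$ in this model. They depend on neither $P$ nor $m$. Define
$$\Gamma(r)=\frac1{v_G(r)}-1-r,\qquad R(\gamma)=\frac1{v_P(\gamma)}-1-\gamma .$$
In Section 4 we prove:

**Theorem 4.** *Let $\sigma>0$, and let $A$ come from either ensemble. The sequence $r_0=0$, $r_{j+1}=R(\Gamma(r_j))$ increases to a finite limit $r_*$. The infimum of the error over all alternating algorithms is $e_G(r_*)$, and Algorithm 1 approaches it.*

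We do not solve the initialization problem. Our warm start needs only constant accuracy, but it is random, whereas [3] allows an arbitrary nearby one. Throughout, the number of steps is fixed before $m\to\infty$.

## 2 Our Framework, and an Overview

An alternating algorithm mixes matrix operations with entrywise operations. Our framework says that *the nonlinear part of either kind of operation looks like Gaussian noise to the other kind*. By the *Gaussian inputs* we mean the three Gaussian matrices of the model together with all fresh ones.

**Theorem 5.** *For each rectangular shape there are linear spaces $\mathcal L$ and $\mathcal G$ of sequences of random matrices. Both contain the Gaussian inputs of that shape, and $X\in\mathcal L$. They satisfy the following rules, in which all limits exist.*

**(M)** *Let $L_1,\dots,L_j\in\mathcal L$ have any shapes. Let $L'_1,\dots,L'_j$ be centered jointly Gaussian matrices, i.i.d. across positions, with the same inner products. For matrix programs $\Psi,\Psi'$,*
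$$\langle\Psi(L),\Psi'(L)\rangle=\langle\Psi(L'),\Psi'(L')\rangle .$$
*If $\Psi(L)$ is rectangular and orthogonal to all $L_i$ of its shape, then $\Psi(L)\in\mathcal G$. Fresh matrices used by the programs are counted among the $L_i$.*

**(E)** *Let $G_1,\dots,G_j\in\mathcal G$ have one shape. Let $g$ be centered Gaussian with covariance $\langle G_i,G_l\rangle$, and let $x\sim P$ be independent of it. For odd Lipschitz $f,f'$,*
$$\langle f(X,G),f'(X,G)\rangle=\mathbf E\,f(x,g)f'(x,g).$$
*If $f(x,g)$ is uncorrelated with $g$, then $f(X,G)$ lies in $\mathcal L$ and is orthogonal to $\mathcal G$. The arguments $X$ and $x$ are omitted unless the shape is $m\times p$.*

We defer the proof to Appendix A. The theorem suggests subtracting the linear part of each step.

> **Algorithm 1: Corrected Alternation**
>
> **Initialize** $Z$ to a fresh Gaussian matrix.
>
> **Repeat**, with a matrix program $\Psi$ and an odd Lipschitz function $f$ for each round:
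>
> - **Update:** $U=(\Psi(Y,A^0,Z)-bZ)/c$.
> - **Decode:** $Z=(f(U)-b'U)/c'$.
>
> **Output** a matrix program in $Y,A^0,Z$.

The scalars are deterministic and are specified in the next lemma.

Write an $m\times p$ matrix as $T=\langle T,X\rangle X+T^\perp$. We call $T^\perp$ its *noise* and $\mathrm{snr}(T)=\langle T,X\rangle^2/\|T^\perp\|^2$ its *strength*. If $T_1$ and $T_2$ have orthogonal noises, then
$$\min_{c_1,c_2}\|c_1T_1+c_2T_2-X\|^2=\frac1{1+\mathrm{snr}(T_1)+\mathrm{snr}(T_2)} .\tag{1}$$

**Lemma 6.** *(a) Let $Z=\sqrt rX+N$, where $N\in\mathcal L$ has norm one and is orthogonal to $X$. Suppose $\Psi$ estimates $X$ with error $v$ in the Gaussian model at level $r$. Put $b=\langle\Psi,N\rangle$. Then $\Psi-bZ$ is a multiple of $U=\sqrt\gamma X+G$, where $G\in\mathcal G$ has norm one and*
$$\gamma\ge1/v-1-r .$$

*(b) Given such a $U$, put $v'=\mathbf E(f(\sqrt\gamma x+g)-x)^2$ and $b'=\mathbf E\,gf(\sqrt\gamma x+g)$. Then $f(U)-b'U$ is a multiple of $\sqrt{r'}X+N'$, where $N'\in\mathcal L$ has norm one and is orthogonal to $X$ and $\mathcal G$, and*
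$$r'\ge1/v'-1-\gamma .$$

If a difference is null, we replace it by a fresh Gaussian matrix, which has strength zero.

**Proof.** In (a), rule (M) shows that $\Psi$ also has error $v$ in the true model, and that $b$ can be computed in the Gaussian model. The noise of $T=\Psi-bZ$ is orthogonal to $X$ and $N$. Subtracting its projection on the Gaussian inputs and applying (M) shows that it lies in $\mathcal G$. Since $\Psi$ is a linear combination of $T$ and $Z$, equation (1) gives $v\ge1/(1+r+\gamma)$.

In (b), $f(U)-b'U$ is an entrywise function of $(X,G)$ that is uncorrelated with $G$. Apply (E), and then (1) in the same way. ∎

Each round therefore reduces to one calculation with independent Gaussian matrices and one scalar calculation, although every round reuses the same samples.

## 3 A Simple Algorithm with Optimal Sample Complexity

Given $Z$ of strength $r$, put $u=1/(1+r)$ and $X_0=u\sqrt r\,Z$. In the Gaussian model,
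$$X=X_0+\sqrt u\,X_1,\tag{2}$$
where $X_0$ has entries of variance $1-u$, and $X_1$ is standard Gaussian and independent of $Z$. Write $B=A/\sqrt m$.

> **Algorithm 2: Corrected Least Squares**
>
> Run Algorithm 1 with $\Psi=X_0+\lambda D^+(Y-DX_0)$, where
>
> - $D=A^0/\sqrt m$ while $u>u_0$;
> - $D=YX_0^+$ once $u\le u_0$.
>
> Choose $\lambda$ to minimize the error of $\Psi$ in the Gaussian model. Let $f$ approximate the scalar posterior mean.
>
> **Stop** after $T$ rounds or when $u\le M\sigma^2$, and **output** $\sqrt m\,D$.

Here $u_0$ is a small constant and $M$ is a large one. The update $D=YX_0^+$ is the method of optimal directions [2].

### 3.1 Making Progress

**Proof of Theorem 2(a).** We compute in the Gaussian model. Let
$$\Delta=D^+(Y-DX_0)/\sqrt u,\qquad \beta=\langle\Delta,X_1\rangle^2/\|\Delta\|^2 .$$
By (2), the best $\lambda$ gives error $u(1-\beta)$. Lemma 6(a) yields $\gamma\ge\beta/((1-\beta)u)$. If $f$ has error at most $d/\gamma$ with $d<1$, Lemma 6(b) yields
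$$u_{\rm new}\le\frac d{(1-d)\gamma}\le\frac d{1-d}\cdot\frac{1-\beta}{\beta}\cdot u .\tag{3}$$
So $u$ decreases geometrically as long as $\beta-d$ is bounded below by a positive constant. We check this in both phases. Recall that $B$ is well-conditioned with high probability, since $\nu<1$.

*Second phase.* Let $M\sigma^2<u\le u_0$, and let $\Pi=I-X_0^+X_0$. Since $\alpha>1$, we have $|X_0^+|_{op}=O(m^{-1/2})$. Also
$$D=B+(\sqrt uBX_1+\sigma W)X_0^+,\qquad Y-DX_0=(\sqrt uBX_1+\sigma W)\Pi .$$
Hence $|D-B|_{op}=O(\sqrt u+\sigma)$, and $\Delta$ is within $O(\sqrt{u_0}+M^{-1/2})$ of $B^+BX_1\Pi$.

The projections $B^+B$ and $\Pi$ have ranks $n$ and $p-m$ and are independent of $X_1$. Therefore
$$\beta\ge\nu(1-1/\alpha)-O(\sqrt{u_0}+M^{-1/2}).$$
The hypothesis on $\alpha$ says exactly that $\nu(1-1/\alpha)>\theta$.

To bound $d$, let $y=\sqrt\gamma x+g$ and estimate $\sqrt\gamma x$ by $y\mathbf 1_{|y|>L}$. As $\gamma\to\infty$, dominated convergence shows that its error tends to $\theta+(1-\theta)\mathbf Eg^2\mathbf 1_{|g|>L}$. Letting $L\to\infty$ gives $\limsup_\gamma\gamma v_P(\gamma)\le\theta$. Since $\gamma=\Omega(1/u_0)$, we can take $d$ as close to $\theta$ as we like. Fix $u_0$ and $M$ so that $\beta-d$ is bounded below.

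*First phase.* For $u>u_0$, the matrix $\Delta$ is within $O((\delta+\sigma)/\sqrt{u_0})$ of $B^+BX_1$. So $\beta$ is arbitrarily close to $\nu$ when $\delta_0$ is small, and any fixed $d$ between $\sup_\gamma\gamma v_P(\gamma)$ and $\nu$ works. We also require $M\delta_0^2<u_0$.

By (3), the first phase ends after a constant number of rounds. After $T$ rounds we have $u\le\max(q^T,M\sigma^2)$, and the least-squares output has error $O(u+\sigma^2)$. ∎

### 3.2 A Matching Lower Bound

**Proof of Theorem 2(b).** Let $S$ record the supports. It is independent of $A$, so
$$I(A;Y,A^0)\le I(A;A^0)+h(Y\mid S)-h(Y\mid A,S).$$
The first two terms are at most $Cm^2$.

Given $A$, a sample with a support $J$ is Gaussian with covariance $\sigma^2I+A_JA_J^T/(\theta m)$. By the chi-square product formula for Wishart determinants, the product of the nonzero eigenvalues of the second summand has expected logarithm at least $-Cm$. Thus
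$$h(Y\mid A,S)\ge-p\,\mathbf E(n-|J|)_+\log(1/\sigma)-Cm^2 .$$
An estimator with error $e$ requires $I(A;Y,A^0)\ge\frac{nm}2\log(1/e)$, by the Gaussian rate-distortion bound. Dividing by $nm/2$ gives $\log(1/e)\le2\zeta\log(1/\sigma)+C+o(1)$. ∎

## 4 The Best Alternating Algorithm

**Proof of Theorem 4.** *Monotonicity.* Let $V_\gamma=\mathrm{Var}(x\mid\sqrt\gamma x+g)$. The identity $v_P'=-\mathbf EV_\gamma^2$ [19] shows that $R$ is nondecreasing.

By (1) and Lemma 6(a), $\Gamma(r)$ is the supremum of the strengths of programs in the Gaussian model that are orthogonal to $N$. At a higher level we can add noise to simulate level $r$ and run such a program. Its output is independent of the part of the original noise that is orthogonal to the simulated $N$. So it is orthogonal to the original noise too. Hence $\Gamma$ is nondecreasing. The same simulation shows that $e_G$ is nonincreasing.

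Revealing $A$ shows that $v_G(r)\ge1/(1+r+C/\sigma^2)$. So $\Gamma$ is bounded, and $r_j$ increases to a finite limit.

*Achievability.* The error of a fixed program is continuous in $r$. Together with monotonicity, this makes $\Gamma$ and $e_G$ left-continuous, and $R$ is continuous. With nearly optimal $\Psi$ and $f$, Lemma 6 gives strength at least $r_j-\epsilon$ after $j$ rounds. By (M), a final program then has error arbitrarily close to $e_G(r_*)$.

*Lower bound.* Follow an arbitrary alternating algorithm one operation at a time. We maintain finite lists $\mathcal U$ and $\mathcal Z$ of rectangular matrices with these properties:

1. Each member of $\mathcal U$ lies in $\mathbb RX+\mathcal G$, or in $\mathcal G$ if its shape is not $m\times p$.
2. Each member of $\mathcal Z$ lies in $\mathcal L$, is orthogonal to $\mathcal G$, and is an odd Lipschitz entrywise function of members of $\mathcal U$.
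3. All computed matrices, and all members of $\mathcal U$, are matrix programs in $Y,A^0,\mathcal Z$.
4. Each computed rectangular matrix lies in the span of $\mathcal U\cup\mathcal Z$.

Suppose a rectangular matrix is an input or results from a matrix operation. By (M), subtracting a combination of members of $\mathcal Z$ gives a matrix with property 1. We add it to $\mathcal U$.

Suppose instead that it results from an entrywise operation. By properties 2 and 4, it equals $f(U_1,\dots,U_j)$, where $U_i=c_iX+G_i\in\mathcal U$. Choose $b_i$ so that $f(cx+g)-\sum b_ig_i$ is uncorrelated with $g$. By (E), we may add $f(U)-\sum b_iU_i$ to $\mathcal Z$. In both cases all four properties persist.

Let $r$ and $\gamma$ be the largest strengths in the spans of the $m\times p$ members of $\mathcal Z$ and $\mathcal U$. The noises in the two spans are orthogonal. By (1), some linear combination estimates $X$ with error $1/(1+r+\gamma)$.

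This combination is an entrywise function of $\mathcal U$. By (E), its error is at least $v_P(\gamma)$, so $r\le R(\gamma)$.

It is also a matrix program in $Y,A^0,\mathcal Z$. After the Gaussian substitution in (M), the list $\mathcal Z$ is linearly equivalent to one observation of $X$ at level $r$ together with independent Gaussian matrices. So its error is at least $v_G(r)$, which means $\gamma\le\Gamma(r)$.

Each operation extends only one list. By induction, $r$ never exceeds some $r_j$. The same substitution shows that the output has error at least $e_G(r)\ge e_G(r_*)$. ∎

## 5 Reaching the Optimal Error

In this section $A$ is a random tight frame and $\alpha\ge2$. Write $t=\sigma^{-2}$ and $a=\delta^{-2}$.

We use two standard identities [19]. Suppose the data include $\sqrt s\,T'$ plus independent standard Gaussian noise. The derivative in $s$ of the mutual information is half the total Bayes error for $T'$. The derivative of the total Bayes error for any function $T$ of the signal is $-\mathbf E|\mathrm{Cov}(T,T'\mid\text{data})|_F^2$.

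### 5.1 Solving the Gaussian Model

**Lemma 7.** *Let $\delta\le\delta_0$. The following hold in the Gaussian model, for all $t>0$ and $r\ge0$.*

*(a) The Bayes errors for $X$, $A$ and $BX$ converge, and matrix programs approach their limits. These limits are therefore $v_G$, $e_G$, and a third function $z_G$.*

*(b) The three limits are locally Lipschitz in $(t,a,r)$.*

*(c) We have $0<\Gamma\le t$, and $1/\Gamma$ is $C\alpha^2/\nu^2$-Lipschitz in $u=1/(1+r)$.*

**Proof.** Put $\kappa=u+\sigma^2$, $\rho=(1-u)/\kappa$, $\bar X=\sqrt u\,Z$ and $\bar Y=Y/\sqrt\kappa$. Since $BB^T=I$, equation (2) gives
$$\bar Y=\sqrt\rho\,B\bar X+\bar W,$$
where $\bar X$ and $\bar W$ are standard Gaussian, independent of each other and of $(A,A^0)$.

The posterior of $B$ therefore has density proportional to $\exp(-\frac m2|(B-\bar B)K^{1/2}|_F^2)$ with respect to the uniform measure, where
$$K=aI+\frac\rho m\bar X\bar X^T,\qquad \bar B=\Big(\frac{aA^0}{\sqrt m}+\frac{\sqrt\rho}m\bar Y\bar X^T\Big)K^{-1}.$$

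Let $\ell=a+\alpha\rho$, and let $Q$ be the polar factor of $A^0$. Standard Gaussian singular value bounds show that, with probability $1-e^{-\Omega(m)}$,
$$c\ell I\preceq K\preceq C\ell I,\qquad|\bar B-B|_{op}+|Q-B|_{op}\le C\delta ,$$
and $|\bar X|_{op},|\bar W|_{op}\le C\sqrt p$. The constants are absolute. All variables below have polynomially bounded moments, so exponentially unlikely events contribute $o(1)$.

*The posterior is log-concave in a chart.* For $\Omega=-\Omega^T$ and $\Xi$ with $\Xi Q^T=0$, let
$$B(\Omega,\Xi)=(I+\Omega)(I-\Omega)^{-1}\big(\sqrt{I-\Xi\Xi^T}\,Q+\Xi\big).$$
In these coordinates the uniform measure has density proportional to
$$\det(I+\Omega^T\Omega)^{-(n-1)/2}\,\det(I-\Xi\Xi^T)^{-1/2}.$$
Indeed, for fixed $Q$, the orthogonal polar factor of $BQ^T$ is Haar and independent of $\Xi$. The first determinant is its density in Cayley coordinates. The second is the density of an $n\times(m-n)$ block of a Haar orthogonal matrix [20].

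Let $\mathcal D$ be the convex set $\{|\Omega|_{op},|\Xi|_{op}\le\eta\}$, for a small absolute constant $\eta$. The chart is a convergent matrix power series on $\mathcal D$. In a direction of unit Frobenius norm, its first derivative has Frobenius norm between $1/2$ and $C$, and its second derivative has trace norm at most $C$. So the negative log posterior $F$ satisfies
$$m\big(c\ell-C\ell(\eta+\delta)-C\big)I\preceq\nabla^2F\preceq C\ell mI\quad\text{on }\mathcal D .$$
Choose $\eta$ small, and then $\delta_0\ll\eta$. The lower bound becomes $c\ell mI$.

The true parameter lies in $\frac12\mathcal D$ with probability $1-e^{-\Omega(m)}$, and hence so does a posterior sample. We may thus restrict the posterior to $\mathcal D$.

*Part (a).* Consider the stationary diffusion
$$d\Theta=-\frac{\nabla F}{\ell m}\,ds+\sqrt{\frac2{\ell m}}\;d(\text{Brownian motion}),$$
reflected at the boundary of $\mathcal D$. Its marginal law is the restricted posterior. In any fixed time $T$, it touches the boundary with exponentially small probability. To see this, note that it lies in $\frac12\mathcal D$ at all multiples of $m^{-10}$, and moves by less than $\eta/2$ in between.

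Couple it with the projected Euler scheme of step $h$ started at zero. A gradient step contracts distances on $\mathcal D$ by a factor $1-ch$, and projection does not increase them. Each step adds a discretization error $O(h^{3/2}\sqrt m)$ in root mean square Frobenius norm. The final distance is therefore $O((e^{-cT}+\sqrt h)\sqrt m)$.

This scheme is a matrix program to any fixed accuracy:

- the gradient is a power series, which we truncate;
- the projection clips singular values;
- the noise is made from the antisymmetric part of $NQ^T$ and from $N(I-Q^TQ)$, for fresh $N$.

Averaging a large constant number of independent runs approximates the posterior mean of $B$, and of $B^TB$. These determine the posterior means of $A$, $X$ and $BX$ through matrix programs. Indeed, given $B$ and the data, the columns of $X$ are independent and Gaussian, with
$$\text{mean }\ X_0+\tfrac u\kappa B^T(Y-BX_0)\qquad\text{and covariance }\ uI-\tfrac{u^2}\kappa B^TB.\tag{4}$$
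The errors of matrix programs converge by Theorem 5, so the Bayes errors converge too.

*Part (b).* By the Brascamp–Lieb inequality, an $L$-Lipschitz vector-valued function of $B$ has posterior covariance at most $CL^2/(\ell m)$ in spectral norm. With (4), this bounds the posterior covariances of $X$, $A$ and $BX$ in spectral norm, locally uniformly in the parameters. The derivative identity gives (b).

*Part (c).* Revealing $A$ gives $\Gamma\le t$. Let $\Sigma$ be the posterior covariance of $X$. By (4), $uI-\Sigma=(u^2/\kappa)H$, where
$$H=\mathbf E[B^TB\mid\text{data}]\otimes I-\mathrm{Cov}(B^T\bar W\mid\text{data}).$$
The map $B\mapsto B^T(\bar Y-\sqrt\rho B\bar X)$ is $C\sqrt{(1+\rho)p}$-Lipschitz. Hence $|H|_{op}\le C\alpha$.

Write $\mathrm{tr}$ for the expected trace divided by $mp$. Then $\mathrm{tr}\,H$ is the mean square entry of $\mathbf E[B^T\bar W\mid\text{data}]$. To bound it below, let $\Pi$ project onto the orthogonal complement of the rows of $\bar X$. The matrix $T=Q^T\bar Y\Pi=Q^T\bar W\Pi$ is observed, and
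$$\mathbf E|T|_F^2=n(p-m),\qquad\mathbf E\,\mathrm{Tr}(T^TB^T\bar W)=(p-m)\,\mathbf E\,\mathrm{Tr}(QB^T)\ge n(p-m)/2 .$$
Cauchy–Schwarz gives $\mathrm{tr}\,H\ge\nu/9$ for large $m$. In particular $\Gamma>0$.

Finally, at finite $m$ we have $v=\mathrm{tr}\,\Sigma$, $dv/dr=-\mathrm{tr}\,\Sigma^2$ and $\Gamma=1/v-1/u$. Differentiating,
$$0\le\frac{d}{du}\frac1\Gamma=\frac{\mathrm{tr}\,\Sigma^2-v^2}{(u-v)^2}\le\frac{\mathrm{tr}\,H^2}{(\mathrm{tr}\,H)^2}\le\frac{C\alpha^2}{\nu^2}.$$
This Lipschitz bound passes to the limit. ∎

### 5.2 Sparsity Gives a Contraction

**Lemma 8.** *For every $\gamma$, we have $(\gamma v_P(\gamma))^2\le\gamma^2\,\mathbf EV_\gamma^2\le\varepsilon:=C\theta\log^2(e/\theta)$.*

**Proof.** Let $y=\sqrt\gamma x+g$ and $\widehat y=y\mathbf 1_{|y|>L}$, with $L=2\sqrt{\log(e/\theta)}$. We have $\gamma V_\gamma\le\mathbf E[(\widehat y-\sqrt\gamma x)^2\mid y]$. By Jensen's inequality,
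$$\gamma^2\mathbf EV_\gamma^2\le\mathbf E(\widehat y-\sqrt\gamma x)^4\le\mathbf Eg^4\mathbf 1_{|g|>L}+\theta\,\mathbf E(|g|+L)^4\le\varepsilon .\qquad∎$$

For the analysis, give the true model an extra observation $S=\sqrt sX+W_1$, where $W_1$ is a Gaussian input. Theorem 3 is the case $s=0$.

Before each step of Algorithm 1, combine the current message linearly with $S$. The matrix $W_1$ lies in $\mathcal L\cap\mathcal G$. By (M) and (E), each corrected output is orthogonal to it, since the step sees $W_1$ only through the combined noise. So the strengths add.

Let $u=1/(1+r)$, where $r$ is now the strength of the combined input to $\Psi$. Lemma 6 gives the recursion
$$\gamma=\Gamma(r),\qquad u_{\rm new}=\frac{v_P(s+\gamma)}{1-\gamma v_P(s+\gamma)} .\tag{5}$$
By Lemma 8,
$$0\le\frac{du_{\rm new}}{d(1/\gamma)}=\frac{\gamma^2\,\mathrm{Var}(V_{s+\gamma})}{(1-\gamma v_P(s+\gamma))^2}\le2\varepsilon .$$
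By Lemma 7(c) and the hypothesis on $\theta$, the map $u\mapsto u_{\rm new}$ is a $\frac12$-contraction. Its range lies in a compact subset of $(0,1]$, because $\gamma\le t$.

Thus (5) has a unique fixed point $(r,\gamma)$, which is locally Lipschitz in $(t,a,s)$. It satisfies
$$v_G(r)=v_P(s+\gamma)=\frac1{1+r+\gamma}.\tag{6}$$
By Lemma 7(a) and (M), Algorithm 1 approaches the errors $v_G,e_G,z_G$ at this fixed point.

### 5.3 Proof of Theorem 3

Let $v_m,e_m,z_m$ be the Bayes errors for $X,A,BX$ in the true model. We have just shown that their upper limits are at most $v_G,e_G,z_G$ at the fixed point. We prove equality by integrating both sides along a path.

Define
$$J_m(t,a,s)=\frac{I(A,X;Y,A^0,S)-I(A;A^0)}{mp}.$$
Up to $o(1)$, its partial derivatives are
$$\partial_tJ_m=\tfrac\nu2z_m,\qquad\partial_aJ_m=\tfrac\nu{2\alpha}(e_m-e^0),\qquad\partial_sJ_m=\tfrac12v_m .\tag{7}$$
Here $e^0$ is the limiting Bayes error given $A^0$ alone. It exists by Lemma 7 at $r=0$, where $Y$ is independent of $A$.

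Let $J_G(t,a,r)$ be the limit of the corresponding quantity in the Gaussian model. By Lemma 7, it equals $\frac12\log(1+r)+\frac\nu2\int_0^tz_G$. It is continuously differentiable for $t>0$ and satisfies the analogue of (7). At the fixed point, put
$$\Phi(t,a,s)=J_G(t,a,r)+i_P(s+\gamma)-\tfrac12\log(1+r+\gamma).$$
By (6), this expression is stationary in $r$ and $\gamma$. So its derivatives are given by (7), with $z_G,e_G,v_G$ in place of $z_m,e_m,v_m$.

Consider the following path. With $s=0$, raise the first parameter from $0$ to $t$. Then raise $a$ to a large value $L$. Then raise $s$ to $L$.

At the start, $\Phi$ and $J_m$ both tend to zero. At the end, $A^0$ and $S$ alone predict $BX$ with error $O(1/L)$. Hence $J_m=i_P(L)+O(t/L)$. Similarly $J_G=\frac12\log(1+r)+O(t/L)$, since $r\ge L$. As $\gamma\le t$, we get $\Phi=i_P(L)+O(t/L)$.

The derivative of $\Phi-J_m$ along the path is bounded, and its lower limit is nonnegative. Its integral is $O(t/L)$.

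Suppose that, along a subsequence, $e_m(t,a,0)$ stayed below the value $e_G$ by a fixed amount. The error $e_m$ decreases in $a$, and the fixed-point value $e_G$ is continuous. So half of this gap would persist on a fixed interval at the start of the second leg. By Fatou's lemma, the integral would then be bounded below independently of $L$, a contradiction.

Hence $e_m\to e_G$. Exchanging the last two legs shows that $v_m\to v_G$. ∎

## Conclusions

From a random warm start, corrected alternation attains the optimal sample threshold and, under the hypotheses of Theorem 3, the optimal error. Several questions remain. Can adversarial warm starts be handled at the same threshold? Do matrix programs solve the Gaussian model for all parameters? Can the framework follow a growing number of rounds, as an analysis of random initialization would require?

## Appendix A: Proof of Theorem 5

### A.1 Diagrams

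For indices $i,j$ from different index sets, let $\xi_{ij}$ collect the entries of $X$ and of the Gaussian inputs at position $\{i,j\}$. These vectors are independent and symmetric. For each shape, fix an orthonormal basis of polynomials in $\xi_{ij}$, each even or odd, that contains $1$ and the coordinates.

A *diagram* $F$ is a finite simple graph with a left and a right root, which may coincide. Each vertex is assigned one of the three index sets. Each edge $e$ joins different sets and is labelled by a nonconstant basis polynomial $h_e$. Only roots may be isolated. Define
$$M_F(i,j)=m^{1-|V(F)|/2}\sum_\phi\prod_eh_e(\xi_{\phi(e)}),$$
where $\phi$ ranges over injective maps that respect the index sets and send the roots to $i,j$. A single vertex gives $\sqrt mI$.

By orthonormality, $\langle M_F,M_{F'}\rangle$ exists and vanishes unless $F$ and $F'$ are isomorphic. For distinct roots, it is the number of root-preserving isomorphisms, times a factor $\nu$, $1$ or $\alpha$ for each non-root vertex.

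A diagram is *odd* if the vertices that meet an odd number of odd labels are exactly its two roots, or if there are none and the roots coincide. The roots of an odd diagram are connected by a path.

Write $M\equiv M'$ if $M-M'$ is a combination of a fixed finite set of diagrams whose coefficients tend to zero. This implies $\|M-M'\|=0$. Whenever we take matrix products, all diagrams involved are odd.

**Lemma 9.** *For odd $F,F'$, the product $M_FM_{F'}/\sqrt m$ is a combination of odd diagrams with convergent coefficients. An entrywise product of rectangular diagram matrices is likewise a combination of diagrams with convergent coefficients. Hence both products respect $\equiv$.*

**Proof.** For the matrix product, glue the right root of $F$ to the left root of $F'$, forming a middle vertex $w$. Group the terms according to which $c$ further pairs of vertices receive equal indices. On each doubled edge, expand the product of the labels in the basis, and erase the edge for the constant term. This preserves parity. Finally, delete the $d$ non-root vertices that have become isolated.

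The resulting diagram has $|V(F)|+|V(F')|-1-c-d$ vertices. Summing over the deleted vertices gives a factor of order $m^d$. So the coefficient is $m^{(d-c)/2}$ times a convergent factor.

Only the $c+1$ shared vertices can be deleted, and at least one of them survives. This is clear if the left root is shared. Otherwise, follow a path in $F$ from the left root to $w$. The first shared vertex on it meets an edge that is not doubled. Thus $d\le c$.

For the entrywise product, glue both pairs of roots, and identify $c$ further pairs. The coefficient again has order $m^{(d-c)/2}$, and $d\le c$ because roots are never deleted. ∎

### A.2 Letters and Words

We define two classes of odd diagrams by simultaneous recursion.

- A *word* is a series composition of $l\ge0$ letters. It is *long* if $l\ge2$.
- A *letter* is an odd rectangular diagram that is either a single edge or a parallel composition of at least two pieces. Each piece is a long word, except that one may be an edge with any label.

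By induction, every vertex of a letter or word lies on a simple path between the roots. So a letter is a single edge or is 2-connected, and the blocks of a word are its letters. The non-root vertices of a long word form a connected graph, and its roots are not adjacent. Letters are orthogonal to long words.

Let $\mathcal L$ be the closure of the span of the letters. Let $\mathcal G$ be the closure of the span of the long words and the Gaussian inputs. Closures are taken in the upper limit of the root mean square entry.

**Lemma 10.** *At a fixed position of a rectangular shape, the entries of long words converge in all joint moments to a centered Gaussian vector independent of $\xi_{ij}$. Every odd entrywise polynomial in $\xi$ and long words is $\equiv$ a combination of letters and long words.*

**Proof.** Let $F$ be a parallel composition of long words $F_1,\dots,F_q$ and possibly an edge. Multiply $M_F$ entrywise by $M_{F_0}$, for a long word $F_0$.

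In a term with $d=c$, all shared non-root vertices are deleted, so their neighbors are shared too. By connectivity, the interior of $F_0$ is either disjoint from $F$ or matched isomorphically with the interior of one $F_l$. Therefore
$$M_{F_0}\circ M_F\equiv M_{F_0\parallel F}+\sum_l\langle M_{F_0},M_{F_l}\rangle\,M_{F\setminus F_l}.$$
Multiplying by a polynomial in $\xi_{ij}$ changes only the edge between the roots.

This is the recursion for Gaussian Wick products. Hence $M_F$ is $\equiv$ the Wick product of the $M_{F_l}$ times the label of that edge. Only the diagram without edges has nonzero mean, which gives the moments.

Now expand an odd polynomial in this basis. Each term is a letter, unless it consists of a single long word and no edge. ∎

**Lemma 11.** *Let $F$ be a letter and $F'=F_1\cdots F_l$ a word. Let $\mu\in\{\nu,1,\alpha\}$ be the relative size of their common index set. Then*
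$$M_FM_{F'}/\sqrt m\equiv M_{FF'}+\mu\,\langle M_F^T,M_{F_1}\rangle\,M_{F_2\cdots F_l}.$$
*The last term is absent if $l=0$ or the shapes differ.*

**Proof.** We need the terms of Lemma 9 with $d=c$. The case $c=0$ is the concatenation.

Otherwise exactly one shared vertex $z$ survives, and the set $D$ of deleted vertices is nonempty. All edges at $D$ are doubled with equal labels. So $D$ is a union of components of $F-z$, and also of $F'-z$. Since $F-z$ is connected, $D$ is all of it. Thus $z$ is the left root of $F$, and $w\in D$.

In $F'$, the set $D\cup\{z\}$ spans a copy of $F$ containing $w$, so it lies within the block $F_1$. It is all of $F_1$, because $F_1-z$ is connected. The right root of $F_1$ cannot be deleted, since it is either a root of $F'$ or meets $F_2$. So it equals $z$.

The remaining terms therefore correspond to the isomorphisms from the reverse of $F$ to $F_1$. Summing over the deleted indices gives the stated coefficient. ∎

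### A.3 Completing the Proof

We use one observation twice. Suppose $M$ can be approximated by sums $L+G$, where $L$ is a combination of letters and $G$ is a combination of long words. If $M$ is orthogonal to all long words, then $\|G\|\le\|M-L-G\|$, so $M\in\mathcal L$. Similarly, if $M$ is orthogonal to all letters, then $M\in\mathcal G$.

**Rule (M).** First let the $L_i$ be finite combinations of letters. By Lemma 11, any polynomial in them and their transposes is $\equiv$ a combination of words, with coefficients determined by the inner products $\langle L_i,L_l\rangle$. Its limiting expected normalized trace is given by the coefficient of the empty word.

Gaussian matrices are letters. So all these traces agree with those for $L'$. In particular, the expected singular value distribution of each polynomial converges, with all moments, to the same law as for $L'$. That law has compact support, since Gaussian matrices have spectral norm $O(\sqrt m)$.

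A Lipschitz function of the singular values can thus be approximated by an odd polynomial, in the normalized Schatten 4-norm. By Hölder's inequality, clipped products can then be approximated by polynomials in $\|\cdot\|$. Every operation is Lipschitz, so induction along a program gives polynomials that approximate it on both $L$ and $L'$. This proves the identity in (M). It extends to the closure $\mathcal L$ by Lipschitz continuity.

Now suppose $\Psi(L)$ is orthogonal to the $L_i$, and add any letter $L_0$ to the list. In the Gaussian version, $L'_0$ is a linear combination of the $L'_i$ plus an independent centered matrix. So $\Psi(L)$ is orthogonal to $L_0$. By the observation, $\Psi(L)\in\mathcal G$.

**Rule (E).** First let the $G_i$ be finite combinations of long words and Gaussian inputs. By Lemma 10, the entries of $(X,G)$ converge to $(x,g)$ in all moments. The limit law is subgaussian, so it is determined by its moments, and polynomials are dense in its $L^2$ space.

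This proves the identity in (E). It also shows that $f(X,G)$ is approximated by odd entrywise polynomials, and hence by combinations of letters and long words. Both statements extend to the closure $\mathcal G$ because $f$ is Lipschitz.

Finally, suppose $f(x,g)$ is uncorrelated with $g$, and add any $G_0\in\mathcal G$ to the list. The variable $g_0$ is a linear function of $g$ plus an independent centered Gaussian. So $f(X,G)$ is orthogonal to $G_0$. By the observation, $f(X,G)\in\mathcal L$. ∎
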